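# A Short Proof of Convergence and Optimality for Decentralized Concave Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider players who share $K$ indivisible units of a resource and whose values are concave in the amount they receive. Karabulut, Ahmed and Nemhauser showed that their decentralized algorithm CC-Lin reaches an optimal allocation after at most $K$ transfers of one unit. We give a short, self-contained proof based on one observation: the algorithm performs a selection sort on the marginal values. The proof holds for every initial allocation and every way of breaking ties. Sorting the marginal values also gives a short analysis of their second algorithm, CC-Log.

## 1 Introduction

When several players draw on one resource but keep their data private, they must find a good division of the resource by exchanging short messages. Karabulut, Ahmed and Nemhauser [6] study this task for the integer program

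$$z=\max\left\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^m a_i^Tx_i\le K,\ \ x_i\in X_i\subseteq\{0,1\}^{N_i},\ \ i=1,\dots,m\right\}.\tag{P1}$$

Here $K$ is a positive integer. Player $i$ owns the objective $f_i$, the local constraint set $X_i$ and the nonnegative integer vector $a_i$. With $k$ units of resource, this player can obtain

$$z_i(k)=\max\left\{f_i(x_i):\ a_i^Tx_i\le k,\ x_i\in X_i\right\}.\tag{P1$_i$}$$

We take (P1$_i$) to be feasible for $k\ge0$, and we set $z_i(-1)=-\infty$. An *allocation* consists of nonnegative integers $K_1,\dots,K_m$ with sum $K$. It is *optimal* if it maximizes $\sum_i z_i(K_i)$, in which case the players' separate solutions together solve (P1).

The algorithm CC-Lin repeatedly takes a unit from the player who loses least and gives it to the player who gains most. The main theorem of [6], Theorem 1 there, says that it stops at an optimal allocation after at most $K$ transfers. The theorem is stated for an item selection problem and then extended to all problems with concave $z_i$. In this paper we give a simpler proof that covers both cases.

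The proof in [6] rests on three lemmas. They show that the two players in a transfer are distinct, that the largest gain and the smallest loss are monotone over time, and that each player's share moves in only one direction. The iteration bound follows by adding up the changes in the shares. Optimality is proved separately, by a chain of inequalities against a supposedly better allocation.

Other proofs come from more general theories. CC-Lin is an instance of steepest descent for an M-convex function. Murota [8] bounds the number of descent steps under a tie-breaking rule. Shioura [11] determines the exact number without such a rule, and his result contains the theorem. For weighted matroid bases, Oki and Schwarcz [9] derive a related bound on local search from an exchange property. These results are more general than ours, and we use none of them.

Our ingredients are classical. Solving a concave allocation problem by taking the $K$ largest marginal values goes back to the marginal analysis of Gross [4] and Fox [2]; see also Frederickson and Johnson [3] and Ibaraki and Katoh [5]. Dijkstra [1] verifies a closely related program in which two processes repeatedly exchange the extreme elements of their sets. The invariant we use, that a growing initial part of a list is already correct, is that of selection sort [7].

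Our contribution is to show that this invariant alone gives both optimality and the iteration bound. It requires looking at a single iteration. The two monotonicity lemmas, the count of changes in the shares and the chain of inequalities all disappear. Of the proof in [6], we keep only the one-line remark that the two players in a transfer are distinct.

In Section 2.1 we prove the main theorem. Section 2.2, on which that proof does not depend, treats the algorithm CC-Log. We pass to general concave values in Section 3 and conclude in Section 4.

## 2 Item Selection with a Cardinality Constraint

Suppose that player $i$ owns items $(i,j)$ with real weights $w_{ij}$, and that at most $K$ items may be chosen overall:

$$z=\max\left\{\sum_{i=1}^m w_i^Tx_i:\ \sum_{i=1}^m\mathbf 1^Tx_i\le K,\ \ x_i\in\{0,1\}^{N_i},\ \ i=1,\dots,m\right\}.\tag{P2}$$

For the analysis, replace negative weights by zero, sort each player's weights, and truncate or pad with zeros to length $K+1$. This leaves $z_i(0),\dots,z_i(K+1)$ unchanged, and gives

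$$w_{i1}\ge\dots\ge w_{i,K+1},\qquad z_i(k)=w_{i1}+\dots+w_{ik}\quad(0\le k\le K+1).\tag{1}$$

We say that an allocation *selects* the items $(i,j)$ with $j\le K_i$. It selects exactly $K$ items, and its objective value is their total weight.

### 2.1 CC-Lin Algorithm

Algorithm 1 describes the joint behavior of the players in CC-Lin [6]. Each player broadcasts the pair $(\Delta_i^+,\Delta_i^-)$ at the start and whenever its share changes, so every player can carry out Lines 3–5. Ties may be broken by any rule common to the players.

**Algorithm 1** CC-Lin

**Input:** any allocation $K_1,\dots,K_m$

1. **repeat**
2. $\quad\Delta_i^+=z_i(K_i+1)-z_i(K_i)$ and $\Delta_i^-=z_i(K_i)-z_i(K_i-1)$ for each $i$
3. $\quad\Delta^+=\max_i\Delta_i^+$, attained by player $i^+$
4. $\quad\Delta^-=\min_i\Delta_i^-$, attained by player $i^-$
5. $\quad$**if** $\Delta^-\ge\Delta^+$ **then return** $K_1,\dots,K_m$
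6. $\quad$transfer one unit from $i^-$ to $i^+$

A player with $K_i=0$ has $\Delta_i^-=+\infty$ and is never asked to give up a unit. As in the proof in [6], the number of iterations is the number of transfers. The final test, which moves nothing, is not counted.

#### 2.1.1 Convergence and Optimality

**Theorem 1** (Karabulut, Ahmed and Nemhauser [6])**.** *For every instance of (P2), every initial allocation and every way of breaking ties, Algorithm 1 stops after at most $K$ iterations, and the allocation it returns is optimal.*

*Proof.* By (1), $\Delta^+$ is the largest weight of an unselected item and $\Delta^-$ is the smallest weight of a selected item. If $\Delta^+>\Delta^-$, then $i^+\ne i^-$, because $\Delta_i^+\le\Delta_i^-$ for each $i$. Thus a transfer exchanges a lightest selected item for a heaviest unselected item.

Let $v_1\ge v_2\ge\cdots$ be the weights of all the items, and let $s_1\ge\dots\ge s_K$ be the weights of those currently selected, both listed with repetitions. Let $r\in\{0,\dots,K\}$ be the length of the longest common initial segment of the two lists. Set aside $r$ selected items with weights $s_1,\dots,s_r$. A heaviest remaining item then has weight $v_{r+1}$.

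If $r=K$, the remaining items are the unselected ones. Hence $\Delta^+=v_{K+1}\le v_K=\Delta^-$, and the algorithm stops. The allocation is optimal, since no $K$ items weigh more than $v_1+\dots+v_K$.

If $r<K$, then $s_{r+1}$ is the weight of a remaining item and differs from $v_{r+1}$, so

$$v_{r+1}>s_{r+1}\ge\dots\ge s_K=\Delta^-.$$

A heaviest remaining item is therefore unselected, and $\Delta^+=v_{r+1}>\Delta^-$. The algorithm makes a transfer, which removes the last entry $s_K$ and inserts $v_{r+1}$. The new list begins with $v_1,\dots,v_{r+1}$, so $r$ increases. Hence $r=K$ after at most $K$ iterations. $\square$

**Remark 1.** The pseudocode in [6] breaks ties by adding a small offset $\epsilon(i)$ to $\Delta_i^+$ and $\Delta_i^-$, and the analysis there omits the offsets. Our proof covers this version too. The offsets amount to replacing $w_{ij}$ by $w_{ij}+\epsilon(i)$ in (1), and the proof does not use the signs of the weights. So within $K$ iterations the algorithm stops with $K$ items that are heaviest for the shifted weights. These are also heaviest for the original weights, provided the offsets are small enough to preserve strict inequalities between weights. For integer weights, $0\le\epsilon(i)<1$ suffices.

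**Remark 2.** The bound is attained. Give player 1 all the resource and only items of weight zero, and give player 2 a set of $K$ items of weight one. Every unit must then be transferred.

### 2.2 CC-Log Algorithm

The second algorithm of [6] adapts Rodeh's method for finding a median [10]. Algorithm 2 gives it for two players. Ties always go to the same player, which is the effect of the small offsets in [6].

**Algorithm 2** CC-Log

1. $K_1=K_2=0$ and $R=K$
2. **while** $R>0$ **do**
3. $\quad h=\lfloor R/2\rfloor$
4. $\quad\Delta_i=z_i(K_i+h+1)-z_i(K_i+h)$ for $i=1,2$
5. $\quad$give $R-h$ more units to the player with the larger $\Delta_i$
6. $\quad R=h$

With more players, a binary *game tree* repeatedly splits the players into two groups, down to single players. For a group $I$, let $z_I(k)$ be the best value of an allocation of $k$ units within $I$. The algorithm evaluates $z_I(k)$ by running Algorithm 2, with $k$ units, between the two subgroups of $I$. Their value functions are in turn evaluated recursively.

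We count an evaluation by a single player as one iteration, and let the evaluations needed in one execution of Line 4 run in parallel. This is the count given by the recursion in [6]. We write $L=\lfloor\log_2K\rfloor+1$ for the number of halvings, which is abbreviated there to $\log K$.

#### 2.2.1 Convergence and Optimality

The following two theorems recover Theorems 2–5 of [6], with $\log K$ read as $L$. The first is proved by the rank count that is standard in median selection.

**Theorem 2.** *For (P2) with two players, Algorithm 2 finds an optimal allocation in $L$ iterations.*

*Proof.* Rank the items by decreasing weight. Among equal weights, put first the items of the player who wins ties, and keep each player's items in index order.

At the start of an iteration we have $K_1+K_2+R=K$. If player $p$ wins against player $q$, then item $(p,K_p+h+1)$ is ranked before item $(q,K_q+h+1)$. Since $R-h\le h+1$, so is $(p,K_p+R-h)$, the last item that $p$ acquires in this iteration. The rank of that item is therefore at most

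$$(K_p+R-h)+(K_q+h)=K.$$

Thus the $K$ items acquired during the run are the first $K$ in the ranking, and the allocation is optimal. Each iteration deletes one binary digit of $R$, so there are $L$ iterations. $\square$

**Theorem 3.** *For (P2) with a game tree of depth $\alpha$, CC-Log finds an optimal allocation in at most $L^\alpha$ iterations, counted as above.*

*Proof.* For $k\le K+1$, the value $z_I(k)$ is the sum of the $k$ largest weights in group $I$. So a group satisfies (1) and can act as a player in Theorem 2.

We show by induction on $d$ that a group whose subtree has depth $d$ finds $z_I(k)$, and an allocation attaining it, within $L^d$ iterations for each $k\le K$. This is clear if $d=0$ or $k=0$. Otherwise Line 4 is executed at most $L$ times, with arguments at most $k$. By induction, each execution is correct and takes at most $L^{d-1}$ iterations. Theorem 2 then shows that the division between the two subgroups is optimal.

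Since $R-h\in\{h,h+1\}$, the final share of a subgroup is either zero or an argument that it evaluated when it last won. Its value and its internal allocation are therefore already known. $\square$

## 3 Generalizing to Concave Problems

The passage from (P2) to (P1) is the substitution of marginal values for weights used in [6]. We include it for completeness.

**Definition 1.** Problem (P1$_i$) has the *concavity property* if $z_i(j)-z_i(j-1)$ is nonincreasing in the integer $j\ge1$.

**Corollary 1.** *If every (P1$_i$) is feasible for $k\ge0$ and has the concavity property, then Theorems 1–3 hold with (P1) in place of (P2).*

*Proof.* Put $w_{ij}=z_i(j)-z_i(j-1)$ for $1\le j\le K+1$. These weights are nonnegative because $z_i$ is nondecreasing, and they are nonincreasing in $j$ by concavity. They define an instance of (P2) whose value functions on $\{0,\dots,K+1\}$ are $z_i-z_i(0)$. Subtracting these constants changes neither the differences used by the algorithms nor the set of optimal allocations. $\square$

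## 4 Conclusions

For concave values, each transfer of CC-Lin lengthens the initial segment on which the selected marginal values agree with the sorted list of all marginal values. The algorithm stops exactly when this segment has length $K$. This one fact gives termination, optimality and the sharp bound of $K$ iterations. Because the argument compares weights and ignores which items carry them, ties need no separate treatment.
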